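\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\MX}{M^{(\mathbf{X})}}
\newcommand{\MY}{M^{(\mathbf{Y})}}
\newcommand{\thX}{\theta_{\mathbf{X}}}
\newcommand{\thY}{\theta_{\mathbf{Y}}}
\newcommand{\tauX}{\tau_{\mathbf{X}}}
\newcommand{\oF}{\overline{F}}

\begin{document}
\title{A short proof of the extremal index formula for a periodically
controlled sequence with imputed values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Suppose that the values of a stationary sequence are lost
independently, except at the multiples of a period $T$, and that each lost value
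is replaced by the largest one recorded so far in its period. Ferreira, Martins
and Temido obtained the extremal index of the resulting sequence. We give a short
and self-contained proof of their formula under the hypotheses that their proof
uses: Leadbetter's condition $D(u_n)$, their local dependence condition,
normalized levels, and the existence of the limits in the formula. The proof rests
on the fact that imputed values do not affect a maximum which starts at a multiple
of $T$. It needs no extreme value theory for periodic sequences, and it also
expresses the index through the probability of a single event.

{\bf Résumé:} Les valeurs d'une suite stationnaire sont perdues indépendamment,
sauf aux multiples d'une période $T$, et chaque valeur perdue est remplacée par la
plus grande valeur déjà enregistrée dans sa période. Nous donnons une preuve courte
et autonome de la formule de Ferreira, Martins et Temido pour l'indice extrémal de
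la suite obtenue, sous la condition $D(u_n)$ de Leadbetter et leur condition de
dépendance locale, pour des niveaux normalisés et lorsque les limites figurant
dans la formule existent.

{\bf Key Words:} Missing values, Imputation, Periodic sequence, Extremal index
\end{quote}

\section{Introduction and preliminary results}

A record with gaps is often completed before its extremes are analysed, and the
completion may change the way in which large values cluster. The usual measure of
this clustering is the extremal index. For each scheme of failures and imputation,
one would like to compute the index of the completed sequence from the law of the
original one.

Several schemes have been examined. Weissman and Cohen (1995) treated independent
failures, and Hall and H\"usler (2006) weakly dependent ones. Deterministic
sub-sampling was studied by Ferreira and Martins (2003), and repetition of the last
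available record by Ferreira and Ferreira (2022). Our subject is the periodically
controlled scheme of Ferreira, Martins and Temido (2019), cited below as FMT.

Fix an integer $T\geq2$ and call the multiples of $T$ \emph{control instants}. Let
$\{X_n\}_{n\geq0}$ be a positive stationary sequence with marginal distribution
function (d.f.) $F$, and put $\oF=1-F$. Let $\{U_n\}_{n\geq0}$ be independent
$\{0,1\}$-valued variables, independent of $\{X_n\}$, with $U_n=1$ at control
instants and $P(U_n=1)=p=1-q$ at all other instants. The model is given by $Y_0=X_0$
and
\begin{equation}\label{model}
Y_n=U_nX_n+(1-U_n)\bigvee_{i=\left[\frac{n-1}{T}\right]T}^{n-1}U_iX_i,
\qquad n\geq1,
\end{equation}
where $[\,\cdot\,]$ is the integer part. FMT take $p\in\,]0,1[$. We also allow
$p=1$, in which case $Y_n=X_n$ for all $n$. The law of $\{(X_n,U_n)\}$ is invariant
under the shift by $T$, and the rule \eqref{model} commutes with this shift. Hence
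the law of $\{Y_n\}_{n\geq0}$ is invariant too, that is, $\{Y_n\}$ is $T$-periodic.

Write $[a,b]$ for an interval of integers, $\MX(A)=\bigvee_{i\in A}X_i$ and
$\MX_{a,b}=\MX([a,b])$, and similarly for $\{Y_n\}$. Let $R=\{i:U_i=1\}$ be the set
of recorded instants. We have $Y_i=X_i$ on $R$, and every imputed value repeats one
recorded earlier in the same period. Therefore $P(Y_i>x)\leq T\oF(x)$ for all $i$
and $x$, and
\begin{equation}\label{max}
\MY_{c,m}=\MX(R\cap[c,m])\leq\MX_{c,m}
\qquad\text{for every control instant $c$ and every $m\geq c$.}
\end{equation}

\begin{example}
Let $T=3$ and $(X_0,\ldots,X_6)=(4,9,2,1,6,8,3)$, and suppose that $X_1$ and $X_5$
are lost. Then $(Y_0,\ldots,Y_6)=(4,4,2,1,6,6,3)$. A maximum which starts at $0$ or
$3$ is attained at a recorded instant. This fails for other starting points:
$\MY_{1,2}=4$, although the only value recorded in $[1,2]$ is $2$.
\end{example}

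The main result of FMT, their Theorem 3.3, relates the extremal index $\thY$ of
$\{Y_n\}$ to the extremal index $\thX$ of $\{X_n\}$. They first show that $\{Y_n\}$
inherits condition $D(u_n)$. They then verify a local condition $D_T^{(T+1)}(u_n)$
for $\{Y_n\}$, by a case analysis on the position in the period and on the failures.
Finally they apply the theorem of Ferreira and Martins (2003) to $\{Y_n\}$ and that
of Chernick \emph{et al.} (1991) to $\{X_n\}$, and expand over the failure patterns.

We work with whole periods instead, so that \eqref{max} applies to the maxima in the
limiting argument. The case analysis is replaced by one inclusion of events (Lemma
\ref{lem}). A telescoping sum then gives the limit law of the maximum (Theorem
\ref{limit}), for $\{Y_n\}$ and, at $p=1$, for $\{X_n\}$. Neither of the two outside
theorems is needed. The formula of FMT (Theorem \ref{main}) is the expansion of the
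single probability which appears in this limit law.

The tools are not new. Separated blocks are used as in Leadbetter (1974), and the
telescoping sum is the decomposition by the last exceedance of O'Brien (1987).
Counting crossings of the level goes back to Leadbetter and Nandagopalan (1989). The
closest work in method is Ferreira and Ferreira (2018), who follow Rootz\'en (1988)
in grouping a stationary sequence into cycles, and obtain its index from crossings
by the cycle maxima. Conditioning on $\{U_n\}$ in the mixing step and the final
enumeration of failure patterns are ideas of FMT, and we carry out both in full.
What we add is the combination of \eqref{max} with Lemma \ref{lem}, in which the one
observation at the next control instant decides whether a cluster has ended.

Section 2 states the hypotheses and gives the proofs. It closes with two examples,
the second of which explains why $D(u_n)$ must be taken in Leadbetter's original
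form.

\section{Extremal behaviour}

Let $\{u_n\}_{n\geq1}$ be positive levels. Leadbetter's condition $D(u_n)$ holds for
$\{X_n\}$ if $\alpha_{n,\ell_n}\to0$ for some positive integers $\ell_n=o(n)$, where
\[
\alpha_{n,\ell}=\sup\left|P\big(\MX(A\cup B)\leq u_n\big)
-P\big(\MX(A)\leq u_n\big)P\big(\MX(B)\leq u_n\big)\right|
\]
and the supremum is over all nonempty $A,B\subset[1,n]$ with
$\min B-\max A\geq\ell$. By stationarity, $[1,n]$ may be replaced by $[0,n-1]$. This
condition is a standing assumption in FMT. They display it for intervals only, but
the proof of their Theorem 3.1 applies it to sets which are not intervals, and
Example \ref{counter} shows that the interval form would not suffice.

The local dependence condition of FMT is that, for some integers $k_n$ with
$k_n\to\infty$, $k_n\ell_n/n\to0$ and $k_n\alpha_{n,\ell_n}\to0$, and for
$r_n=\big[\frac{n}{k_nT}\big]T$,
\begin{equation}\label{local}
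n\varepsilon_n\to0,\qquad\text{where}\quad
\varepsilon_n=P\left(\MX_{0,T}>u_n\geq X_{T+1},\ \MX_{T+2,\,r_n+T}>u_n\right).
\end{equation}

Let $G_j$ be the d.f.\ of $\bigvee_{i=0}^{j-1}U_iX_i$. The levels are normalized if
\begin{equation}\label{tails}
n\oF(u_n)\to\tauX\in\,]0,\infty[\qquad\text{and}\qquad
n\big(1-G_j(u_n)\big)\to\tau_j,\quad 2\leq j\leq T-1.
\end{equation}
Since $Y_0$ and $Y_1$ have d.f.\ $F$, and $Y_j$ has d.f.\ $pF+qG_j$ for
$2\leq j\leq T-1$, it then follows that
\[
\frac nT\sum_{j=0}^{T-1}P(Y_j>u_n)\to
\tau=\frac1T\Big\{\big(2+(T-2)p\big)\tauX+q\sum_{j=2}^{T-1}\tau_j\Big\}>0.
\]
As in FMT, the extremal indices at these levels are defined, when the limits exist,
by
\[
P\big(\MX_{1,n}\leq u_n\big)\to e^{-\thX\tauX},\qquad
P\big(\MY_{1,n}\leq u_n\big)\to e^{-\thY\tau}.
\]

From now on we write $u,k,\ell,r$ for $u_n,k_n,\ell_n,r_n$. For $m\geq T$ put
\[
C_m=\big\{\MY_{0,T-1}>u\geq\MY_{T,m}\big\},\qquad
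g_n=P(C_T)=P\big(\MY_{0,T-1}>u\geq X_T\big).
\]
Thus $g_n$ is the probability that a period contains a recorded exceedance and the
next control value is not an exceedance. The following lemma is our only use of the
event in \eqref{local}.

\begin{lemma}\label{lem}
For $T\leq m\leq r$ we have $g_n-\varepsilon_n\leq P(C_m)\leq g_n$.
\end{lemma}

\begin{proof}
Clearly $C_m\subset C_T$. By \eqref{max} with $c=0$ and $c=T$,
\[
C_T\setminus C_m\subset\big\{\MX_{0,T-1}>u\geq X_T,\ \MX_{T+1,r}>u\big\}.
\]
After a shift by one instant, the right side is contained in the event in
\eqref{local}. By stationarity its probability is at most $\varepsilon_n$.
\end{proof}

Adding up these estimates along a block gives the limit law of the maximum.

\begin{theorem}\label{limit}
Let $p\in\,]0,1]$. If $\{X_n\}$ satisfies $D(u_n)$ and \eqref{local}, and
$n\oF(u_n)$ is bounded, then
\begin{equation}\label{approx}
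P\big(\MY_{1,n}\leq u_n\big)=e^{-ng_n/T}+o(1).
\end{equation}
In particular, if \eqref{tails} also holds, then $\thY$ exists if and only if $ng_n$
converges, and in that case
\begin{equation}\label{short}
\thY=\frac1{\tau T}\lim_{n\to\infty}nP\big(\MY_{0,T-1}>u_n\geq X_T\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $s=[(r-\ell)/T]$. Then $n-k(\ell+2T)\leq ksT\leq n$, so $ksT/n\to1$. For
$1\leq j\leq s$, periodicity gives
\[
P\big(\MY_{0,jT}>u\big)-P\big(\MY_{0,(j-1)T}>u\big)
=P\big(\MY_{0,jT}>u\big)-P\big(\MY_{T,jT}>u\big)=P(C_{jT}).
\]
Summing over $j$ and using Lemma \ref{lem}, we get
\[
\pi_n:=P\big(\MY_{0,sT}>u\big)=\oF(u)+sg_n+O(s\varepsilon_n).
\]
Since $k\oF(u)\to0$, $ks\varepsilon_n\to0$ and $g_n\leq T\oF(u)=O(1/n)$, it follows
that
\begin{equation}\label{block}
k\pi_n=ng_n/T+o(1)=O(1).
\end{equation}

Now consider the blocks $B_j=[jr,jr+sT]$, $0\leq j<k$. They lie in $[0,n-1]$, start
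at control instants, and are at distance at least $\ell$ from each other. Their union
differs from $[1,n]$ in $o(n)$ instants, at each of which $P(Y_i>u)=O(1/n)$. Hence,
by \eqref{max},
\[
P\big(\MY_{1,n}\leq u\big)
=P\Big(\bigcap_{j=0}^{k-1}\big\{\MX(R\cap B_j)\leq u\big\}\Big)+o(1).
\]
Put $\varphi(A)=P(\MX(A)\leq u)$. Condition on $R$, which is independent of
$\{X_n\}$, and apply $D(u_n)$ $k-1$ times, splitting off one block at a time. The
last probability then differs from $E\prod_j\varphi(R\cap B_j)$ by at most
$k\alpha_{n,\ell}=o(1)$. The factors of this product are independent, because the
blocks are disjoint, and each has mean $1-\pi_n$, by \eqref{max} and periodicity.
Therefore $P(\MY_{1,n}\leq u)=(1-\pi_n)^k+o(1)$, and \eqref{block} gives
\eqref{approx}. The last assertion is immediate from the definition of $\thY$.
\end{proof}

To obtain the formula of FMT it remains to write out $g_n$. For $0\leq i<T$ let
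\[
\underline S_i=[1,i-1],\qquad S_i=[i+1,T],\qquad \overline S_i=[T+1,T+i],
\]
where $[a,b]=\emptyset$ if $a>b$. For $1\leq i<T$ let
\begin{align*}
Q_{i,n}={}&\sum_{I\subsetneq\overline S_i}
P\big(X_i>u_n\geq\MX(S_i\cup I)\big)\,p^{|I|+T-i}q^{i-|I|}\\
&+\sum_{J\subseteq\underline S_i}\ \sum_{I\subseteq\overline S_i}
P\big(\MX(J\cup\{0\})>u_n\geq\MX(S_i\cup I)\big)\,
p^{|I|+|J|+T-i-1}q^{2i-|I|-|J|}.
\end{align*}

\begin{theorem}[FMT, Theorem 3.3]\label{main}
Suppose that $\{X_n\}$ satisfies $D(u_n)$ and \eqref{local} for levels satisfying
\eqref{tails}, and that $\thX$ and the limits $P_{i,T}=\lim_n nQ_{i,n}$,
$1\leq i<T$, exist. Then $\thY$ exists and
\begin{equation}\label{formula}
\thY=\frac{\tauX}{\tau T}\,\thX\big((T-1)p^T+p^{T-1}\big)
+\frac1{\tau T}\sum_{i=1}^{T-1}P_{i,T}.
\end{equation}
\end{theorem}

\begin{proof}
The events $E_i=\{Y_i>u\geq\MY_{i+1,i+T}\}$, $0\leq i<T$, are disjoint, and
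\[
C_{2T-1}\subset E_0\cup\cdots\cup E_{T-1}\subset C_T.
\]
For the first inclusion, take $i$ to be the last instant of $[0,T-1]$ with $Y_i>u$.
As $r\geq2T-1$ for large $n$, Lemma \ref{lem} gives
$g_n=\sum_iP(E_i)+O(\varepsilon_n)$.

On $E_i$ no instant $j\in S_i$ is lost, since otherwise
$Y_j=\MY_{0,j-1}\geq Y_i>u$. So, by \eqref{max} with $c=T$,
\[
E_i=\{S_i\subset R\}\cap\big\{Y_i>u\geq\MX(S_i\cup I)\big\},
\qquad I=R\cap\overline S_i.
\]
Here $Y_i=X_i$ if $i\in R$, and otherwise $Y_i=\MX(J\cup\{0\})$ with
$J=R\cap\underline S_i$. Let $b_n=P(X_0>u\geq\MX_{1,T})$. We have
$P(S_i\subset R)=p^{T-1-i}$, so $P(E_0)=p^{T-1}b_n$. For $i\geq1$, sum over the
values of $U_i$, $I$ and $J$. The term with $U_i=1$ and $I=\overline S_i$ is
$p^Tb_n$, by stationarity. The other terms with $U_i=1$ form the first line of
$Q_{i,n}$, and those with $U_i=0$ form the second. Thus
\begin{equation}\label{expand}
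g_n=\big((T-1)p^T+p^{T-1}\big)b_n+\sum_{i=1}^{T-1}Q_{i,n}+O(\varepsilon_n).
\end{equation}

Neither $b_n$ nor the hypotheses on $\{X_n\}$ in Theorem \ref{limit} depend on $p$.
At $p=1$, relation \eqref{expand} reads $g_n=Tb_n+O(\varepsilon_n)$, and
\eqref{approx} becomes $P(\MX_{1,n}\leq u)=e^{-nb_n}+o(1)$. Hence
$nb_n\to\thX\tauX$. For the given $p$, substituting \eqref{expand} into
\eqref{short} now gives \eqref{formula}.
\end{proof}

\begin{remark}
Lemma \ref{lem} also contains the estimate behind Theorem 3.2 of FMT, although we
did not need it. For $1\leq i\leq T$, the event
$\{Y_i>u\geq\MY_{i+1,i+T},\ \MY_{i+T+1,r}>u\}$ is contained in $C_T\setminus C_r$ if
$i<T$, and in the translate of $C_T\setminus C_r$ by $T$ if $i=T$. Under
\eqref{local} its probability is therefore at most $\varepsilon_n=o(1/n)$, as
condition $D_T^{(T+1)}(u_n)$ requires.
\end{remark}

In computations it is easier to use \eqref{short} than \eqref{formula}. FMT worked
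out the ARMAX sequence for $T=2$ and $T=3$. With Fr\'echet margins, we can treat all
periods at once.

\begin{example}[{\bf $\{X_n\}$ ARMAX of order one}]
Let $X_n=tX_{n-1}\vee(1-t)Z_n$, where $t\in\,]0,1[$ and $X_0,Z_1,Z_2,\ldots$ are
independent with d.f.\ $e^{-1/x}$, $x>0$. Take $u_n=n$, so that $\tauX=1$ and
$\thX=1-t$. Conditions $D(u_n)$ and \eqref{local} hold for every $T$ (FMT, Example
3.2). For a finite set $A$ whose consecutive gaps are $d_1,\ldots,d_h$, iterating
the recursion gives
\[
P\big(\MX(A)\leq x\big)=\exp\Big\{-\frac1x\Big(1+\sum_{j=1}^h(1-t^{d_j})\Big)\Big\},
\]
so \eqref{tails} holds. The mean number of gaps of length $d$ in $R\cap[0,T]$ is
$q^{T-1}$ for $d=T$, and $(2+(T-d-1)p)pq^{d-1}$ for $d<T$. Since
$g_n=P(\MY_{0,T}>u)-\oF(u)$, formula \eqref{short} yields
\[
\thY=\frac1{\tau T}\Big\{q^{T-1}(1-t^T)
+\sum_{d=1}^{T-1}\big(2+(T-d-1)p\big)pq^{d-1}(1-t^d)\Big\}.
\]
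For $T=2$ we have $\tau=1$, and for $T=3$ we have $3\tau=3+pq\thX$. The corresponding
values,
\[
\thY=\thX-\frac q2\,\thX^2\qquad\text{and}\qquad
\thY=\frac{3\thX-q(3-p)\thX^2+q^2\thX^3}{3+pq\thX},
\]
agree with those of FMT.
\end{example}

The last example shows that Theorem \ref{main} becomes false if $D(u_n)$ is required
only for intervals $A$ and $B$.

\begin{example}[{\bf $\{X_n\}$ a mixture of moving maxima}]\label{counter}
Let all the variables $Z_n$ and $Z_n'$ be independent with d.f.\ $e^{-1/x}$, $x>0$,
and put
\[
X_n^{(1)}=Z_n\vee Z_{n-1},\qquad
X_n^{(2)}=\tfrac12\big(Z_n'\vee Z_n\vee Z_{n-1}\vee Z_{n-2}\big).
\]
Let $\{X_n\}$ be one of these two sequences, chosen by a single independent toss of a
fair coin. Both are $2$-dependent, and in both the maximum over an interval of $a$
instants has d.f.\ $e^{-(a+1)/x}$. So, for $\{X_n\}$, the maxima over two intervals
at distance at least $3$ are independent, and the interval form of $D(u_n)$ holds at
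all levels.

Take $T=2$, $p\in\,]0,1[$ and $u_n=n$. Then $\tau=\tauX=2$, $\thX=1/2$ and
$nb_n\to1$, and the limit $P_{1,2}$ exists. A large innovation produces a run of
consecutive exceedances, so the event in \eqref{local} requires two large
innovations. Hence $\varepsilon_n=O(r_n/n^2)$ and \eqref{local} holds. From
\[
g_n=p\,P(X_0\vee X_1>n\geq X_2)+q\,P(X_0>n\geq X_2)
\]
we find $ng_n\to2$ for the first sequence and $ng_n\to2-q/2$ for the second. Theorem
\ref{limit} applies to each of them, so for the mixture
\[
P\big(\MY_{1,n}\leq n\big)\to\tfrac12\big(e^{-1}+e^{-1+q/4}\big).
\]
On the other hand, the mixture has $ng_n\to2-q/4$. By \eqref{expand}, which does not
use $D(u_n)$, formula \eqref{formula} would give the limit $e^{-1+q/8}$. This is
strictly smaller, by convexity.
\end{example}

\end{document}
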